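# A decidable problem of induction: which special functions can be learned

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polynomials generate hypothesis sets of finite Vapnik-Chervonenkis (VC) dimension, and the sine does not. Zhao (2018) asks what the difference is, and proves that no general test for it exists. This paper gives a complete test for the special functions defined by linear differential equations with polynomial coefficients. All hypothesis sets built from the solutions of finitely many such equations have finite VC dimension exactly when the relevant singularities are all regular or all have real local data. Otherwise a single neural network approximates the sine. The criterion is decidable. It is also strictly weaker than the model-theoretic condition NIP, which I characterize as well: some special functions define the integers and are nevertheless learnable in every architecture.

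Harman and Kulkarni (2012) take the VC theorem to answer a problem of induction. Choosing the hypothesis that best fits the data is reliable, provided that the hypothesis set has finite VC dimension. Zhao (2018) objects that we cannot compute whether the proviso holds. Related undecidability results are due to Schaefer (1999), Calvert (2015) and Sterkenburg (2022).

These results concern hypotheses given by arbitrary programs or formulas of arithmetic. Zhao also asks about the functions that scientists use. What separates polynomials from the sine? And how can we tell whether an expansion of the real field is NIP, meaning that all its definable families have finite VC dimension?

The standard positive answer is o-minimality. It implies NIP (Laskowski, 1992), and it underlies the finiteness theorems for neural networks from Macintyre and Sontag (1993) to Kratsios et al. (2026). It allows the sine only on bounded intervals (see also Yarotsky, 2023). Günaydın and Hieronymi (2011) go further by showing that the real field with restricted analytic functions and $2^{\mathbb Z}$ is NIP. But adding $3^{\mathbb Z}$ defines the integers (Hieronymi, 2010), and then no argument through NIP is available. The closest classification I know is that of Miller (2011), which concerns definability and differential equations with constant coefficients.

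I answer both of Zhao's questions for linear differential equations with polynomial coefficients. Their solutions include the exponential, the logarithm, the sine, and the error, Airy, Bessel and hypergeometric functions. The two questions turn out to have different answers.

Section 1 sets up the problem. Section 2 states the results, and Section 3 discusses their scope. The proofs are in the appendices.

## 1 Statistical learning with special functions

A real function $f(x;y)$, with inputs $x$ and parameters $y$, determines a hypothesis set $\mathcal H_f$. It has one hypothesis for each $y$, which labels $x$ positive when $f(x;y)>0$. Its *VC dimension* is the supremum of the sizes of the finite sets on which it realizes every labeling.

Let $\mathcal F$ be a set of functions. A partial function is extended by zero, and a complex-valued function stands for its real and imaginary parts. A *circuit* over $\mathcal F$ is a finite composition of members of $\mathcal F$ and semialgebraic functions. Circuits may therefore use arithmetic, comparisons and definitions by cases. Call $\mathcal F$ *VC-learnable* if $\mathcal H_f$ has finite VC dimension for every circuit $f$ over $\mathcal F$.

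A *network* is a special circuit. Each node applies a fixed unary member of $\mathcal F$ to an affine combination of the inputs and earlier nodes, and the output is another such combination. The affine coefficients are the parameters. A network *approximates* a continuous function on an open set if that function is a locally uniform limit of functions computed by the network. The number of nodes stays fixed in this limit.

By an *equation* I mean

$$y^{(n)}+a_{n-1}(x)y^{(n-1)}+\dots+a_0(x)y=0,\qquad n\ge1,\quad a_i\in\mathbb R(x),$$

together with an open interval containing no pole of the $a_i$. For a finite set $E$ of equations, let $\mathrm{Sol}(E)$ be the set of all their real solutions. Let $\mathbb R_E$ be the real field expanded by these functions. Definability always allows real parameters.

Each interval has two *ends*. Near an end, introduce a variable $t\to+\infty$ by $x=\pm t$ or $x=a\pm1/t$. By the classical formal theory (Wasow, 1965, §19; van der Put and Singer, 2003, ch. 3), there is a basis of formal solutions

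$$(\hat y_1,\dots,\hat y_n)=(\hat f_1,\dots,\hat f_n)\,t^{J}e^{Q(t)}.\tag{1}$$

Here the $\hat f_i$ are complex formal Laurent series in $z=t^{-1/p}$, for some integer $p\ge1$. The matrix $Q$ is diagonal, and its entries $q_1,\dots,q_n$, the *exponential parts*, are polynomials in $1/z$ without constant term. The matrix $J$ is a constant upper triangular Jordan matrix commuting with $Q$. Its diagonal entries $\alpha_1,\dots,\alpha_n$ are the *exponents*, and they are determined modulo $\mathbb Q$.

An end is

- *regular* if $Q=0$;
- *real* if all the $\alpha_i$ and all the coefficients of the $q_i$ are real;
- *logarithm-free* if $J$ is diagonal.

Roughly, a regular end has no exponential behavior and a real end has no oscillation. The ends of $y''+y=0$ on $\mathbb R$ have exponential parts $\pm it$, so they are neither.

## 2 Finiteness of VC dimensions is computable from the equations

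The central result is the following theorem, proved in Appendix B.

**Theorem 1.** *For a finite set $E$ of equations, the following are equivalent.*

*(a) $\mathrm{Sol}(E)$ is VC-learnable.*

*(b) Every network over $\mathrm{Sol}(E)$ has finite VC dimension.*

*(c) No network over $\mathrm{Sol}(E)$ approximates the sine on $\mathbb R$.*

*(d) Either all ends of $E$ are regular, or all ends of $E$ are real.*

*These conditions are decidable for equations given with real algebraic coefficients and with algebraic or infinite endpoints.*

So among these functions the sine is the only obstruction to learning. Exponential behavior is harmless by itself, and so is oscillation. Together they produce the sine, even when they come from different equations.

The regular case requires a new finiteness theorem, since solutions such as $\sin(\log t)$ change sign infinitely often. Recall that an expansion of the real field is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. It is *polynomially bounded* if each definable unary function is eventually bounded by a polynomial. The field with restricted analytic functions, $\mathbb R_{\rm an}$, has both properties.

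**Theorem 2.** *Let $\mathcal M$ be an o-minimal expansion of the real field that defines $\exp$ and $\sin$ on $[0,1]$. Let $\mathcal F_{\mathcal M}$ consist of the functions definable in $\mathcal M$, the logarithm, and the complex powers $t\mapsto t^\alpha$ on $(0,\infty)$, one for each $\alpha\in\mathbb C$. Then $\mathcal F_{\mathcal M}$ is VC-learnable if and only if $\mathcal M$ is polynomially bounded.*

The proof is in Appendix A. The idea is that, on any finite dataset, the logarithm of a circuit is within a bounded distance of one of a few sums of a data term and a parameter term. A complex power turns such a sum into a product, and only the bounded remainder has to pass through a sine.

The answer to the question about NIP is more restrictive.

**Theorem 3.** *Let $E$ be a finite set of equations.*

*(i) If all ends are real, then $\mathbb R_E$ is o-minimal.*

*(ii) Suppose that some end is not real, that all ends are regular and logarithm-free, and that all exponents lie in $\mathbb Q+i\omega\mathbb Q$ for a single real $\omega$. Then $\mathbb R_E$ is NIP and not o-minimal.*

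*(iii) In every other case $\mathbb R_E$ defines $\mathbb Z$, and so is not NIP.*

*For algebraic data as in Theorem 1, it is decidable which case holds.*

For examples, let $E_\omega$ be the equation $(1+x^2)y''+xy'+\omega^2y=0$ on $\mathbb R$, where $\omega>0$. Its solutions are spanned by $\sin(\omega\operatorname{arsinh}x)$ and $\cos(\omega\operatorname{arsinh}x)$. Both ends are regular, with exponents $\pm i\omega$.

| Equations | VC-learnable | $\mathbb R_E$ |
|---|---|---|
| $y'=y$ and $y''+2xy'=0$ on $\mathbb R$ | yes | o-minimal |
| Airy's equation on $(0,\infty)$ | yes | o-minimal |
| $E_1$ | yes | NIP |
| $E_1$ and $E_{\sqrt2}$ | yes | defines $\mathbb Z$ |
| $E_1$ and $y'=y$ on $\mathbb R$ | no | defines $\mathbb Z$ |
| Bessel's equation on $(0,\infty)$ | no | defines $\mathbb Z$ |

The fourth row yields a bounded analytic activation function,

$$\sigma(x)=\sin(\operatorname{arsinh}x)+\sin(\sqrt2\operatorname{arsinh}x),$$

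all of whose networks have finite VC dimension, although no NIP expansion of the real field defines it. Indeed, $(1+x^2)\sigma''+x\sigma'+2\sigma$ is the first summand. Both summands and their derivatives are therefore definable from $\sigma$, and hence so is $\mathbb Z$.

This kind of learnability also differs quantitatively from that of sigmoidal networks, whose VC dimension is polynomial in their size (Karpinski and Macintyre, 1997).

**Proposition.** *For each $d$, there is a circuit with one parameter and $O(d)$ operations, drawn from $t^{i}$, $t^{i\sqrt2}$ and arithmetic, whose VC dimension is at least $2^d$.*

Finally, one can locate the exact boundary in the familiar example $\sin(\theta x)$ by varying the speed of oscillation. The proof is in Appendix C.

**Theorem 4.** *Let $g:[1,\infty)\to\mathbb R$ be continuous and definable in some o-minimal expansion of the real field. The hypothesis set given by $\sin g(\theta x)$, for $x,\theta\ge1$, has finite VC dimension if and only if, for some real $c$,*

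$$g(t)=c\log t+O(\log\log t)\qquad(t\to\infty).\tag{2}$$

*If (2) holds and $g$ is also a circuit over $\mathcal F_{\mathcal M}$, with $\mathcal M$ polynomially bounded, then $\mathcal F_{\mathcal M}\cup\{\sin g\}$ is VC-learnable.*

For $a>0$, the phase $(\log t)^a$ thus gives finite VC dimension only when $a=1$. Slower oscillation can be worse than faster oscillation.

## 3 Conclusion

Zhao suggests that we may have to judge hypothesis sets one at a time. Theorem 1 provides a principled alternative for a large part of the scientist's vocabulary. One calculation with the equations settles whether the VC theorem applies to every model composed from their solutions.

The results also separate two explanations of failure. Defining the integers guarantees that some formula, possibly with quantifiers, has infinite VC dimension. It need not affect any hypothesis set obtained by composing functions. In $(\mathbb R,+,\cdot,\sigma)$, Zhao's undecidability theorem applies to the formulas as a whole, while every quantifier-free formula has finite VC dimension.

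Two limitations remain. First, the classification concerns whole solution spaces. Its positive half applies to individual solutions, but a single solution can be tame when its equation is not (compare Rolin et al., 2007). Second, the proofs give no numerical upper bound on the VC dimension. The Proposition shows that a general bound would have to be at least exponential.

## Appendix A

This appendix proves Theorem 2 and the Proposition. Let $\mathcal M$ be o-minimal and define $\exp$ and $\sin$ on $[0,1]$. It then defines the complex exponential on every compact rectangle, and the logarithm on every compact subinterval of $(0,\infty)$. Write $\ell(t)=\log|t|$, with $\ell(0)=0$.

Let $\varphi:X\times Y\to\mathbb R$. Below, $D$ ranges over finite nonempty subsets of $X$.

Call $\varphi$ *reducible* if there are an integer $r$, a map $\xi:X^{1+r}\to\mathbb R^k$ and a definable $F:\mathbb R^k\times\mathbb R^l\to\mathbb R$ with the following property. For every $D$ and $y$ there are $\bar x\in D^r$ and $v\in\mathbb R^l$ such that

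$$\varphi(x;y)=F(\xi(x,\bar x);v)\quad\text{for all }x\in D.$$

Call $\varphi$ *split* if there are $r,s,C$ and maps $A_1,\dots,A_s:X^{1+r}\to\mathbb R$ with the following property. For every $D$ and $y$ there are $\bar x\in D^r$ and $b\in\mathbb R^s$ such that

$$\min_j|\varphi(x;y)-A_j(x,\bar x)-b_j|\le C\quad\text{for all }x\in D.$$

The maps $\xi$ and $A_j$ need not be definable. I call the entries of $\bar x$ *anchors*. Describing a hypothesis through boundedly many data points is the idea behind sample compression (Littlestone and Warmuth, 1986).

**Lemma 1.** *(a) Functions of $x$ alone, functions of $y$ alone, and linear combinations of split functions are split.*

*(b) Fix finitely many split functions $\psi_i:X_i\times Y_i\to\mathbb R$, maps $\xi_i:X^{1+r}\to X_i$, and a constant $C$. Suppose that for every $D$ and $y$ there are $\bar x\in D^r$ and $y_i\in Y_i$ with*

$$\min_i|\varphi(x;y)-\psi_i(\xi_i(x,\bar x);y_i)|\le C\quad\text{for all }x\in D.$$

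*Then $\varphi$ is split.*

*Proof.* In (a), only sums need comment. Concatenate the anchors, and use all sums $A_j+A'_k$ with the corresponding $b_j+b'_k$.

For (b), apply the definition for $\psi_i$ to the set $\xi_i(D,\bar x)$ and the parameter $y_i$. Each resulting anchor is $\xi_i(x',\bar x)$ for some $x'\in D$. Append these boundedly many $x'$ to $\bar x$. The maps $A_j$ belonging to $\psi_i$, composed with $\xi_i$ in each argument, are then fixed functions of $x$ and the enlarged tuple. Take the union of these lists over $i$. □

In particular, a function that is everywhere within a fixed distance of one of finitely many split functions is split.

I use the preparation theorem of van den Dries and Speissegger (2002), which extends the version for $\mathbb R_{\rm an}$ in Lion and Rolin (1997):

> Let $\mathcal M$ be polynomially bounded and $F:\mathbb R^d\times\mathbb R\to\mathbb R$ definable. Then $\mathbb R^{d+1}$ is a finite union of definable sets, on each of which $z\ne\theta(w)$ and
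> $$F(w,z)=a(w)\,|z-\theta(w)|^{\kappa}\,U(w,z),\qquad \tfrac12\le U\le2,$$
> for some real $\kappa$ and definable $a,\theta:\mathbb R^d\to\mathbb R$ depending on the set.

The next lemma is a finite, uniform counterpart of the valuation argument in Günaydın and Hieronymi (2011, Corollary 6.2).

**Lemma 2.** *If $\mathcal M$ is polynomially bounded and $f$ is reducible, then $\ell(f)$ is split.*

*Proof.* By Lemma 1(b), it suffices to treat a definable $F(u;v)$ with $u\in\mathbb R^k$ and $v\in\mathbb R^l$. Use induction on $l$, for all $k$ at once. The case $l=0$ is Lemma 1(a).

Write $v=(v',z)$. By preparation, $\ell(F)$ is everywhere within $\log2$ of either $0$ or one of finitely many functions

$$\ell(a(u,v'))+\kappa\,\ell(z-\theta(u,v')).$$

The first summand is split by induction. It remains to treat $\ell(z-\theta(u,v'))$.

Given $D$ and $v$, put $d(u)=|z-\theta(u,v')|$. Choose $u_*\in D$ minimizing $d$, and set

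$$\rho=d(u_*),\qquad \Delta(u,u_*;v')=\theta(u,v')-\theta(u_*,v').$$

For $u\in D$ we have $\rho\le d(u)$, $|\Delta|\le2d(u)$ and $d(u)\le\rho+|\Delta|$. Hence

$$\tfrac12\max(\rho,|\Delta|)\le d(u)\le2\max(\rho,|\Delta|).$$

So $\ell(d(u))$ is within $\log2$ of $\ell(\rho)$ or of $\ell(\Delta)$, including when $d(u)=0$. The number $\ell(\rho)$ does not depend on $u$. The function $\ell(\Delta)$, with input $(u,u_*)$ and $l-1$ parameters, is split by induction. Apply Lemma 1(b) with the anchor $u_*$. □

**Lemma 3.** *(a) If $f$ is reducible, then $\mathcal H_f$ has finite VC dimension.*

*(b) A definable function of finitely many reducible functions is reducible.*

*(c) If $\varphi$ is reducible and split, and $\lambda\in\mathbb C$, then the real and imaginary parts of $e^{\lambda\varphi}$ are reducible.*

*(d) If $f$ is reducible and $\ell(f)$ is split, then $\ell(f)$ is reducible.*

*Proof.* (a) By o-minimality, $\mathcal H_F$ has some finite VC dimension $d$ (Laskowski, 1992). Let $|D|=m$. There are $m^r$ choices of anchors, and by the Sauer-Shelah lemma each yields at most $(m+1)^d$ labelings. For large $m$, the total is less than $2^m$.

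(b) Concatenate the anchors, the maps $\xi$ and the vectors $v$.

(c) Use the anchors from both definitions. Append the values $A_j$ and $e^{\lambda A_j}$ to $\xi$, and append $b_j$ and $e^{\lambda b_j}$ to $v$. For the least $j$ with $|\varphi-A_j-b_j|\le C$,

$$e^{\lambda\varphi}=e^{\lambda A_j}\,e^{\lambda b_j}\,e^{\lambda(\varphi-A_j-b_j)}.$$

The choice of $j$ is definable from the enlarged $\xi$ and $v$. The last factor is definable because its argument is bounded.

(d) Take $A_j,b_j,C$ for $\ell(f)$. Append $A_j$ and $e^{A_j}$ to $\xi$, and append $b_j$ and $e^{b_j}$ to $v$. If $f=0$, output $0$. Otherwise take the least $j$ for which $w=|f|/(e^{A_j}e^{b_j})$ lies in $[e^{-C},e^C]$, and output $A_j+b_j+\log w$. This rule is definable and gives $\ell(f)$. □

*Proof of Theorem 2.* Let $\mathcal M$ be polynomially bounded. Inputs, parameters and constants are reducible. If $f$ is reducible, then $\ell(f)$ is split by Lemma 2 and reducible by Lemma 3(d). The function $f^\alpha$ equals $e^{\alpha\ell(f)}$ where $f>0$ and is zero elsewhere, so it is reducible by Lemma 3(b,c). By induction, every circuit over $\mathcal F_{\mathcal M}$ is reducible, and Lemma 3(a) applies.

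If $\mathcal M$ is not polynomially bounded, it defines $\exp$ on all of $\mathbb R$ (Miller, 1994). Then $\sin(\theta x)=\operatorname{Im}\,(e^{\theta x})^i$ is a circuit, and it has infinite VC dimension. □

*Proof of the Proposition.* Let $T_0(y)=\tan\log y$ and $T_1(y)=\tan(\sqrt2\log y)$. These are quotients of the imaginary and real parts of $y^i$ and $y^{i\sqrt2}$. By Kronecker's theorem, for any nonempty open $U_0,U_1\subseteq\mathbb R$ there is a nonempty open set of $y>0$ with $T_0(y)\in U_0$ and $T_1(y)\in U_1$.

Put $T_x=(1-x)T_0+xT_1$, and let $f_d(x_1,\dots,x_d;y)=T_{x_d}\circ\dots\circ T_{x_1}(y)$. I claim that every labeling of $\{0,1\}^d$ is realized by a nonempty open set of parameters. This is clear for $f_0=y$. For the inductive step, let $U_0$ and $U_1$ realize, through $f_{d-1}$, the restrictions of the labeling to $x_1=0$ and $x_1=1$. Then apply the previous paragraph. □

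## Appendix B

This appendix proves Theorems 1 and 3. It uses the following published facts.

**(B1)** For each $i$ in (1), some complex solution equals $e^{q_i(t)}t^{\alpha}(1+o(1))$ as $t\to\infty$, with $\alpha\in\alpha_i+\mathbb Q$. At a regular end, the series $\hat f_i$ converge (Wasow, 1965, §§5, 19).

**(B2)** Consider a linear differential system with coefficients in $\mathbb C(z)$ whose exponential parts are polynomials in $1/z$. Suppose that none of them has a negative real leading coefficient. Then the entries of every formal Laurent series solution are multisummable in the positive real direction, with positive integer levels (Balser et al., 1991; van der Put and Singer, 2003, ch. 7). Such series form a differential field. Summation embeds it in a differential field of germs at $z=0^+$, and sends convergent series to their usual sums. Each sum is asymptotic to its series (Balser, 2000, ch. 10).

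**(B3)** There is an o-minimal expansion $\mathbb R_{\mathcal G}$ of $\mathbb R_{\rm an}$ that defines each of these sums on some interval $(0,\epsilon)$ (van den Dries and Speissegger, 2000).

**(B4)** Every o-minimal expansion of the real field has an o-minimal expansion, its *Pfaffian closure*, in which antiderivatives of continuous definable functions on intervals are definable (Speissegger, 1999). In particular, it defines $\exp$ and $\arctan$.

**Lemma 4.** *Near a real end, every solution is definable in the Pfaffian closure $\mathcal P$ of $\mathbb R_{\mathcal G}$.*

*Proof.* The series in (1) need not all be summable in the positive direction, so I sum their Wronskians instead.

Write the equation as $Ly=0$, with $L$ monic in $\partial=d/dt$. Order the Jordan blocks so that $q_1\le\dots\le q_n$ for large $t$. The matrix $\hat Y=(\partial^{i-1}\hat y_j)$ is a formal fundamental matrix of the companion system. It has the form $\hat F t^Je^Q$, with $\hat F\in GL_n(\mathbb C((z)))$.

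Since $t^Je^Q$ is upper triangular, the exterior product of the first $k$ columns of $\hat Y$ is $e_k\hat v_k$, where

$$e_k=\prod_{i\le k}t^{\alpha_i}e^{q_i}$$

and $\hat v_k$ is a vector of Laurent series. This product solves the $k$-th exterior power of the companion system. Subtracting $\partial e_k/e_k$ times the identity from the matrix of that system gives a system over $\mathbb C(z)$ solved by $\hat v_k$. Its exponential parts are

$$\sum_{i\in S}q_i-\sum_{i\le k}q_i,\qquad |S|=k.$$

By the chosen order, each is zero or has positive leading coefficient. So (B2) applies to $\hat v_k$.

The Wronskian of $\hat y_1,\dots,\hat y_k$ is $\hat W_k=e_k\hat w_k$, where $\hat w_k$ is an entry of $\hat v_k$. It is nonzero by linear independence. Put $\hat W_0=\hat w_0=1$. The classical Frobenius factorization gives $L=(\partial-\hat r_n)\cdots(\partial-\hat r_1)$, where $\hat r_k$ is the logarithmic derivative of $\hat W_k/\hat W_{k-1}$. Thus

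$$\hat r_k=\partial q_k+\frac{\alpha_k}{t}+\frac{\partial\hat w_k}{\hat w_k}-\frac{\partial\hat w_{k-1}}{\hat w_{k-1}}.$$

Let $w_k$ be the sum of $\hat w_k$. Summing the factorization gives, for large $t$,

$$L=\Big(\partial-\frac{\partial u_n}{u_n}\Big)\cdots\Big(\partial-\frac{\partial u_1}{u_1}\Big),\qquad u_k=e^{q_k}t^{\alpha_k}\frac{w_k}{w_{k-1}}.$$

The $u_k$ are eventually nonzero. They are definable in $\mathcal P$ by (B3) and (B4), because $q_k$ and $\alpha_k$ are real.

Given a solution $y$, put $y_0=y$ and $y_k=(\partial-\partial u_k/u_k)y_{k-1}$. Then $y_n=0$, and $y_{k-1}/u_k$ is an antiderivative of $y_k/u_k$. Downward induction, applying (B4) to real and imaginary parts, shows that $y$ is definable for large $t$. □

The next lemma recovers functions from their asymptotics by rescaling, in the spirit of Miller (1994).

**Lemma 5.** *Suppose that some end of $E$ is not regular and some end is not real. Then a network over $\mathrm{Sol}(E)$ approximates the sine, and $\mathbb R_E$ defines the sine.*

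*Proof.* Call a continuous complex function on an open set *available* if it is definable in $\mathbb R_E$ and networks approximate its real and imaginary parts. Solutions and affine functions are available. Availability is preserved by linear combinations, conjugation, and composition with real-valued inner functions. It is also preserved by locally uniform limits of expressions

$$c_0+\sum_{j\le m}c_jf_j(a_j+b_js),$$

where $m$ and the available $f_j$ are fixed and the coefficients vary definably. This is because the coefficients can be absorbed in the weights, and limits of definable families are definable.

At an end that is not regular, (B1) gives a solution $y$ asymptotic to $e^{q(t)}t^\alpha$, where $q$ has leading term $ct^\rho$ with $c\ne0$ and $\rho>0$ rational. Let $x(t)$ be the change of variable at this end, and put $\delta=T^{1-\rho}$. Since $\delta/T\to0$, the point $x(T)+x'(T)\delta s$ has local coordinate $T+\delta(s+o(1))$, locally uniformly in $s$. Therefore, as $T\to\infty$,

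$$\frac{y(x(T)+x'(T)\delta s)}{y(x(T))}\longrightarrow e^{\lambda s},\qquad\lambda=c\rho\ne0.$$

So $e^{\lambda s}$ is available on $\mathbb R$. So is

$$s^2=\lim_{h\to0}\frac{e^{\lambda hs}+e^{-\lambda hs}-2}{(\lambda h)^2}.$$

By polarization, products of available functions are available.

If $\lambda$ is not real, then $e^{\lambda s}\,\overline{e^{-\lambda s}}=e^{2is\operatorname{Im}\lambda}$ is available, and we are done.

Otherwise $\exp$ is available. Pass to an end that is not real, now writing $x(t)$ for its change of variable. Take a solution $y$ asymptotic to $e^{q(t)}t^\alpha$, with $q$ or $\alpha$ not real. Since $x(e^u)$ is $\pm e^u$ or $a\pm e^{-u}$, the function

$$w(u)=y(x(e^u))\exp\big(-\operatorname{Re}q(e^u)-u\operatorname{Re}\alpha\big)$$

is available on a half-line. It equals $e^{i\psi(u)}(1+o(1))$, where $\psi(u)=\operatorname{Im}q(e^u)+u\operatorname{Im}\alpha$.

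Either $\psi'$ is a nonzero constant, or $\psi'(u)\sim be^{\kappa u}$ with $b\ne0$ and $\kappa>0$. In both cases $\psi(U+s/\psi'(U))-\psi(U)\to s$ locally uniformly as $U\to\infty$. Hence

$$\frac{w(U+s/\psi'(U))}{w(U)}\longrightarrow e^{is},$$

and the sine is available. □

*Proof of Theorem 1.* (a) implies (b) because networks are circuits. A network that approximates the sine also approximates every $\sin(\theta x)$. These functions realize all strict sign patterns on arbitrarily large finite sets, so (b) implies (c). Lemma 5 shows that (c) implies (d).

Assume (d). On a compact subinterval of its domain, a solution is definable in $\mathbb R_{\rm an}$. If all ends are real, Lemma 4 shows that all solutions are definable in the o-minimal structure $\mathcal P$, which gives (a).

If all ends are regular, then by (B1) a solution is, near each end, a finite sum of terms

$$f(t^{-1/p})\,t^\alpha(\log t)^k,$$

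with $f$ meromorphic at $0$. The first factor is definable in $\mathbb R_{\rm an}$ for large $t$. So every solution is a circuit over $\mathcal F_{\mathbb R_{\rm an}}$, and Theorem 2 gives (a).

For algebraic data, the exponential parts, the exponents and the presence of logarithms can be computed exactly, and all the numbers involved are algebraic (van Hoeij, 1997). Hence (d) is decidable. □

*Proof of Theorem 3.* Part (i) was just proved. By Lemma 5, it remains to consider the case where all ends are regular and some exponent is not real.

At each end the companion system has a fundamental matrix $Y=Ft^J$, with $F$ an invertible matrix of convergent Laurent series in $z$. The entries of $Y$ are derivatives of solutions, so they are definable in $\mathbb R_E$. A sufficiently long truncation $F_0$ of $F$ is semialgebraic and satisfies $F_0^{-1}F\to I$. Thus $Z=F_0^{-1}Y=(I+o(1))t^J$ is definable, and so is

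$$s^J=\lim_{t\to\infty}Z(st)Z(t)^{-1}\qquad(s>0).$$

It follows that $s^\beta$ and $s^{i\omega}$ are definable for every exponent $\beta+i\omega$. If some $J$ is not diagonal, then $\log s$ is definable as a quotient of two entries.

Fix an exponent with imaginary part $\omega\ne0$. The definable set $\{s:s^{i\omega}=1\}$ is $\gamma^{\mathbb Z}$, where $\gamma=e^{2\pi/|\omega|}$. So $\mathbb R_E$ is not o-minimal.

If the logarithm is definable, then so is $\mathbb Z=(\log\gamma^{\mathbb Z})/\log\gamma$. Suppose next that some exponent has irrational real part $\beta$, or has imaginary part $\omega'\notin\omega\mathbb Q$. Then $\eta^{\mathbb Z}$ is definable, with $\eta=\gamma^\beta$ or $\eta=e^{2\pi/|\omega'|}$ respectively, and $\log_\gamma\eta$ is irrational. The real field with two such cyclic groups defines $\mathbb Z$ (Hieronymi, 2010, Theorem 1.3). This proves (iii).

In case (ii), choose $\omega>0$ anew so that all imaginary parts of exponents lie in $\omega\mathbb Z$, and put $\gamma=e^{2\pi/\omega}$. The function $t^{i\omega}$ is invariant under multiplication of $t$ by $\gamma$, and its restriction to $[1,\gamma]$ is definable in $\mathbb R_{\rm an}$. Hence all solutions are definable in $(\mathbb R_{\rm an},\gamma^{\mathbb Z})$.

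That structure is NIP. Günaydın and Hieronymi (2011, §6) prove this for $\gamma=2$, and for any $\gamma$ it follows from Theorem 2. The structure eliminates quantifiers once we name the $\mathbb R_{\rm an}$-definable functions and the function $\Lambda(t)=\max(\gamma^{\mathbb Z}\cap(0,t])$ (Miller, 2005). Moreover,

$$\Lambda(t)=t\exp\big(-\arg(t^{i\omega})/\omega\big),\qquad\arg\in[0,2\pi),$$

is a circuit over $\mathcal F_{\mathbb R_{\rm an}}$.

Decidability follows as before, since one can decide whether an algebraic number is rational. □

## Appendix C

This appendix proves Theorem 4.

**Lemma 6.** *Let $\Phi:\mathbb R\to\mathbb R$ be bounded on each half-line $(-\infty,T]$. Suppose that $|\Phi(u')-\Phi(u)|\le B$ whenever $1\le u\le u'\le2u$. If $\varphi$ is split, then so is $\Phi(\varphi)$.*

*Proof.* The hypotheses imply that a bounded change of argument changes $\Phi$ by a bounded amount. So $\Phi(\varphi)$ is within a fixed distance of one of the $\Phi(A_j+b_j)$. By Lemma 1(b), it suffices to show that $\Phi(a+b)$ is split, with input $a$ and parameter $b$.

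Fix $D$ and $b$. Where $a+b<1$, the value $\Phi(a+b)$ is within a fixed distance of $0$. If other points of $D$ remain, take the least one, $a_*$, as the anchor. For $a\ge a_*$, write $a+b=(a-a_*)+(a_*+b)$. The larger summand $u$ satisfies $1\le u\le a+b\le2u$. So $\Phi(a+b)$ is within $B$ of $\Phi(a-a_*)$ or of $\Phi(a_*+b)$. □

**Lemma 7.** *Let $s_j=20^j$ for $1\le j\le m$. There is an $R$, depending only on $m$, with the following property. For every real polynomial $\psi(w)=w^2+\lambda w+\mu$ and every $\epsilon\in\{\pm1\}^m$, some $t\in[0,R]$ satisfies $\epsilon_j\sin\psi(s_j+t)\ge\frac12$ for all $j$.*

*Proof.* Put $K=8\pi s_m$ and $R=K+4$. The set where $|\psi'|<K$ is an open interval of length $K$. So for $T=0$ or for $T=K+2$, we have $|\psi'|\ge K$ on $[T,T+2]$. Note that

$$\psi(s_j+t)=\psi(t)+s_j^2+\lambda s_j+2s_jt.$$

Choose $\tau_j\in[0,\pi/s_j)$ successively so that

$$s_j^2+\lambda s_j+2s_j(T+\tau_1+\dots+\tau_j)\equiv\epsilon_j\pi/2\pmod{2\pi}.$$

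Let $t_0=T+\sum_j\tau_j$, which is less than $T+1$. The terms $\tau_k$ with $k>j$ change the $j$-th expression by less than $2\pi/19$. Now choose $t\in[t_0,t_0+2\pi/K]$ with $\psi(t)\in2\pi\mathbb Z$. This changes each expression by at most a further $1/2$. Since $2\pi/19+1/2<\pi/3$, the claim follows. □

*Proof of Theorem 4.* By (B4), we may work in an o-minimal structure that defines $g$, $\exp$ and the restricted sine. Put $G(u)=g(e^u)$ for $u\ge0$. Condition (2) says that $G(u)=cu+O(\log u)$. Recall that a definable unary function is eventually $C^k$ for each $k$, and has a limit in $[-\infty,\infty]$.

($\Leftarrow$) Put $\Phi(u)=G(u)-cu$ for $u\ge0$, and $\Phi(u)=0$ for $u<0$. The limit of $u\Phi'(u)$ exists, and it is finite by l'Hôpital's rule, since $\Phi=O(\log u)$. So $\Phi$ satisfies the hypotheses of Lemma 6. Therefore

$$g(\theta x)=c(\log x+\log\theta)+\Phi(\log x+\log\theta)$$

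is split. It is also reducible, being definable. Lemma 3(a,c), which does not require polynomial boundedness, shows that the VC dimension is finite.

For the last assertion of the theorem, work over $\mathcal M$ and let $f$ be reducible. Then $g(f)$ is reducible by the proof of Theorem 2. At each point it equals $0$ or $c\,\ell(f)+\Phi(\ell(f))$, so it is split by Lemmas 1, 2 and 6. Hence $\sin g(f)$ is reducible, and the induction on circuits extends to this operation.

($\Rightarrow$) Suppose that (2) fails for every $c$. If $u^2G''(u)$ were eventually bounded, two integrations would give $G(u)=cu+O(\log u)$. So $u^2|G''(u)|\to\infty$. We will realize strict sign patterns, so we may replace $G$ by $-G$ and assume that eventually $G''>0$.

Let $h=(2/G'')^{1/2}$. Then $h(u)=o(u)$, and since $h'$ has a limit, $h'\to0$. Thus $h(u+wh(u))/h(u)\to1$, uniformly for bounded $w\ge0$. Taylor's formula gives, with the same uniformity,

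$$G(u+wh(u))=G(u)+G'(u)h(u)\,w+w^2+o(1).$$

Given $m$, take $s_j$ and $R$ from Lemma 7. Fix $u$ so large that the error is less than $1/2$ on $[0,s_m+R]$. By Lemma 7, the parameters $\theta=e^{u+th(u)}$ with $0\le t\le R$ realize every strict sign pattern on the points $x_j=e^{s_jh(u)}$. Since $m$ was arbitrary, the VC dimension is infinite. □
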